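# Tight Bounds in the Number of Levels for the Survivable Multi-Level Fat Tree Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—An access network may have many terminals but only a few levels of aggregation. We study how the difficulty of the SURVIVABLE MULTI-LEVEL FAT TREE problem (SMFT) depends on the number $m$ of levels.**

**For every fixed $m\ge2$ and $\varepsilon>0$, we show that approximating SMFT within $(m+1)/2-\varepsilon$ is NP-hard, even with unit weights. We also show that the level-by-level algorithm of Ngo, Nguyen and Xu has ratio $(m+1)/2$, so it is optimal for every fixed $m$ unless P = NP. When the base graph, including the fat tree, is planar, we solve the problem exactly in time $O^*(8^m)$. For polynomially bounded integer weights the time drops to $O^*(2^{(\omega+\varepsilon)m})$, where $\omega$ is the matrix multiplication exponent. The base $2^\omega$ cannot be lowered, even with unit weights, unless the $k$-Clique hypothesis fails.**

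Keywords: Access networks, Survivable tree, Hardness of approximation, Planar graphs, Conditional lower bounds.

## I. Introduction

Access networks are usually trees, and a provider protects them against link failures by buying extra links. Equipment far from the root has little capacity, so a terminal's backup traffic may only pass through terminals that are at least as close to the root as it is. A backup link bought for one level can often be reused by deeper levels. This paper asks how much of that saving an efficient algorithm can obtain.

We use the formulation of Ngo, Nguyen and Xu [1]. An instance of SMFT has a *base graph* $G=(V,E)$ on $n$ nodes, with non-negative integer edge weights $w$. The nodes are divided into *terminals* $T$ and *Steiner nodes*. The *fat tree* $G_0=(T,E_0)$ is a subtree of $G$ with root $r$. The *level* $l_t$ of a terminal $t$ is its depth in $G_0$, and $m$ is the largest level. "Lower" always means of smaller level.

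A set $A\subseteq E-E_0$ is *feasible* if each terminal $t\ne r$ has a path to $r$ in $E_0\cup A$ that avoids both the edges of its tree path and all terminals of level greater than $l_t$. The least weight of a feasible set is OPT. An *arm* is a path in $E-E_0$ between two distinct terminals whose internal nodes are all Steiner nodes. It is a *$t$-arm* if one end is $t$ and the other has level at most $l_t$.

Xu, Anshelevich and Chiang [2] introduced SMFT and proved it NP-hard. A single level is an instance of TERMINAL BACKUP, which Anshelevich and Karagiozova [3] solved in polynomial time. Treating the levels separately therefore gives ratio $m$. The algorithms of [1] have ratios $\min\{\lceil L/2\rceil+1,2\log_2n\}$ and $2\Delta_s+2$, where $L$ bounds the number of edges of an arm and $\Delta_s$ bounds the number of Steiner neighbors of a terminal. The strongest inapproximability result we know of is also in [1]. It uses two levels and gives the factor $1+5\epsilon_0/37$, where $\epsilon_0<1$ is the gap constant of MAX-E3SAT(5).

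We prove the following. The notation $O^*$ hides a polynomial in the input size.

- For every fixed $m\ge2$ and $\varepsilon>0$, ratio $(m+1)/2-\varepsilon$ is NP-hard to achieve, even with unit weights. In particular, SMFT has no constant-factor approximation unless P = NP. Our instances do not have bounded $L$ or $\Delta_s$.
- Algorithm CAA-v3 of [1] has ratio $(m+1)/2$. The approximation threshold is thus exactly $3/2$ for two levels, $2$ for three levels, and so on.
- If $G$ is planar, SMFT is solvable in time $O^*(8^m)$, and in time $O^*(2^{(\omega+\varepsilon)m})$ for polynomially bounded weights. Planar instances with $m=O(\log n)$ are therefore polynomial-time solvable.
- An $O^*(2^{\theta m})$ algorithm for planar unit-weight instances would detect $k$-cliques in $N$-vertex graphs in time $N^{\theta k/3+O(1)}$. Hence $\theta\ge\omega$ under the $k$-Clique hypothesis. An algorithm for arbitrary weights would find minimum-weight $k$-cliques with the same exponent.

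Several ideas come from work on other problems. Chuzhoy, Gupta, Naor and Sinha [4] placed terminals at successively finer scales along paths to prove hardness of priority Steiner tree. Halperin and Krauthgamer [5] composed LABEL COVER recursively so that coverage dies out like a critical branching process. Lemma IV.2 is a version of their idea for paths, using complementary sets as in Lund and Yannakakis [6].

Our planar algorithm extends the interval recursion of Erickson, Monma and Veinott [7], and uses matrix products as Dorn [8] does. Borradaile et al. [9] treat a different planar augmentation problem using the fact that a shallow spanning tree bounds the treewidth. That fact does not apply here, since Steiner nodes can make the treewidth large even for $m=1$. Our planar lower bound draws on the three-part clique encoding of Abboud, Backurs and Vassilevska Williams [10], the variable paths of Lokshtanov, Marx and Saurabh [11], and the width-preserving planarization of van Geffen et al. [12].

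Section II gives the planar algorithm and Section III analyzes CAA-v3. Section IV proves the hardness of approximation, and Section V proves the planar lower bound.

## II. An Exact Algorithm for Planar Base Graphs

All our proofs use the following description of feasibility.

**Proposition II.1** ([1, Proposition II.1])**.** *A set $A\subseteq E-E_0$ is feasible exactly when it contains a $t$-arm for each terminal $t\ne r$.*

Feasibility of an instance is easy to test, and we assume it from now on.

### A. Cutting the Plane along the Fat Tree

Fix a planar embedding of $G$. A *port* is an incidence between a terminal, its *owner*, and an edge of $E-E_0$. Walk once around $G_0$, starting at $r$, and number the ports in the order met. For each $t\neq r$, the ports owned by the terminals in the subtree of $t$ form an interval $J_t$.

Obtain $D$ from $(V,E-E_0)$ by splitting every terminal into its ports, each of degree one. Then $D$ is drawn in a disc, with the ports in order on the boundary. By the Jordan curve theorem, vertex-disjoint connected subgraphs of $D$ do not *interleave*: there are no ports $i<j<i'<j'$ with $i,i'$ in one subgraph and $j,j'$ in the other.

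**Lemma II.2.** *(i) For any interval $I$, at most $2m$ non-root terminals own ports both inside and outside $I$.*

*(ii) Let $I_1,I_2$ be consecutive intervals and let $I_3$ be the set of remaining ports. At most one non-root terminal owns ports in all three sets.*

*Proof:* If $t$ is as in (i), then $J_t$ contains an endpoint of $I$. So $t$ lies on the tree path from $r$ to the owner of that endpoint. Each of these two paths has at most $m$ non-root terminals.

Suppose distinct terminals $t,u$ are both as in (ii). We may assume that $u$ is not an ancestor of $t$, so $t$ owns no port in $J_u$. Since $J_u$ is an interval meeting all three sets, it contains $I_1$ or $I_2$. This contradicts the choice of $t$. ■

A *seed* is a pair $s$ of ports with different owners. Its level $l(s)$ is the larger of the owners' levels. A *seeded subgraph* is a connected subgraph of $D$ together with a seed $s$ that it contains. It *serves* each terminal of level at least $l(s)$ that owns one of its ports.

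A served terminal $t$ has a $t$-arm in the subgraph, leading to a port of $s$ that $t$ does not own. Conversely, view an optimal solution as a subgraph of $D$. For each component containing an arm, keep a minimal tree spanning its ports, and take a seed from its two lowest distinct owners. This tree serves every $t$ that had a $t$-arm in the component.

Hence OPT is the least total weight of a family of seeded subgraphs serving $T-\{r\}$. Moreover, it is attained by vertex-disjoint trees whose leaves are ports.

### B. The Dynamic Program

**Theorem II.3.** *If $G$ is planar, SMFT can be solved in time $O^*(8^m)$. If the weights are also polynomially bounded, it can be solved in time $O^*(2^{(\omega+\varepsilon)m})$ for every fixed $\varepsilon>0$.*

*More generally, suppose $\theta\ge 2$ and $(\min,+)$ products of $N\times N$ integer matrices take time $N^\theta$ times a polynomial in the bit length of the entries. Then time $O^*(2^{\theta m})$ suffices for planar $G$.*

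*Proof:* A *demand* of an interval $I$ is a set $X$ of non-root terminals that own ports in $I$, including all those that own no port outside $I$. By Lemma II.2(i), $I$ has at most $4^m$ demands.

For intervals $I$, demands $X$ of $I$, seeds $s$ and vertices $v$ of $D$, let $f(I,X)$ and $g(I,X,s,v)$ be the best bounds derivable from the rules below. The default value is $\infty$.

1. $f(\{i\},\emptyset)=0$ if $\emptyset$ is a demand of $\{i\}$. Also $g(\{i\},X,s,i)=0$ if every member of $X$ has level at least $l(s)$.
2. Let $I$ be split into consecutive intervals $I_1,I_2$, and let $X$ be the disjoint union of their demands $X_1,X_2$. Then
$$f(I,X)\le f(I_1,X_1)+f(I_2,X_2),$$
$$g(I,X,s,v)\le g(I_1,X_1,s,v)+g(I_2,X_2,s,v).$$
3. $g(I,X,s,v)\le g(I,X,s,u)+\mathrm{dist}_D(u,v)$.
4. If $s\subseteq I$, then $f(I,X)\le g(I,X,s,v)$.
5. If $s\cap I=\emptyset$, then $g(I,X,s,v)\le f(I,X)$.

We process intervals by increasing length and apply the rules in the order listed. One pass suffices: Rules 4 and 5 concern different seeds, and Rule 5 gives the same bound for every $v$. The output is $f(I,T-\{r\})$ for the interval $I$ of all ports.

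*The output is at least* OPT. By induction on the rules, a finite value $f(I,X)$ pays for a family of seeded subgraphs serving $X$. A finite value $g(I,X,s,v)$ pays for a family of seeded subgraphs and one further connected subgraph, which contains $v$ and $s\cap I$. Each member of $X$ is either served by the family, or owns a port of the further subgraph and has level at least $l(s)$. In Rule 4 the further subgraph contains $s$, so it can join the family.

*The output is at most* OPT. Fix an optimal family of vertex-disjoint seeded trees whose leaves are ports. Assign each non-root terminal to one port through which it is served. The terminals assigned to ports of $I$ form a demand $X_I$. We always use this demand, and omit it from the notation.

Call $I$ *closed* if each tree has all or none of its ports in $I$. Let $c(I)$ be the total weight of the trees with all ports in $I$. We prove $f(I)\le c(I)$ for closed $I$ by induction on $|I|$.

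Let $i_1$ be the first port of $I$. If it lies in no tree, apply Rule 1 to it, the induction hypothesis to the rest of $I$ (if any), and Rule 2. Otherwise let its tree $K$ have seed $s$ and ports $i_1<\dots<i_k$. Since trees do not interleave, the interval $B_j$ strictly between $i_j$ and $i_{j+1}$ is closed. So are $[i_1,i_k]$ and the rest of $I$. If that rest is nonempty, induction and Rule 2 finish the argument. We may thus assume $I=[i_1,i_k]$.

Put $B_k=\emptyset$ and $C_j=\{i_j\}\cup B_j$. Induction and Rules 1, 5 and 2 give $g(C_j,s,i_j)\le c(B_j)$.

Root $K$ at $i_1$. The ports in the subtree of any other vertex are consecutive among $i_2,\dots,i_k$, since otherwise this subtree would interleave with the rest of $K$. The corresponding sets $C_j$ therefore form an interval. We can now work upward through $K$, using Rule 3 once for each edge and Rule 2 to join consecutive intervals. This gives
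$$g(I,s,i_1)\le w(K)+\sum_j c(B_j)=c(I),$$
and Rule 4 completes the induction. An optimal solution is recovered by tracing back the rules.

*Running time.* All rules but Rule 2 take time $O^*(4^m)$. For Rule 2, fix $I_1,I_2,s,v$, and let $I_3$ be the set of remaining ports. Choosing $(X_1,X_2)$ amounts to allotting each non-root terminal to one of $I_1,I_2,I_3$ in which it owns a port. At most one terminal has three options, and we try each of them.

Let $a_{ij}$ count the terminals whose options are exactly $I_i$ and $I_j$. The options taken by the classes $13$ and $12$ determine $X_1$. Likewise, the classes $12$ and $23$ determine $X_2$, and the classes $13$ and $23$ determine $X$. Rule 2 is therefore a $(\min,+)$ product with dimensions $2^{a_{13}},2^{a_{12}},2^{a_{23}}$.

Sort the exponents as $a\le a'\le a''$. Lemma II.2(i), applied to $I_1$, $I_2$ and $I$, shows that any two of them sum to at most $2m$. In particular $a\le m$. Cutting the matrices into square blocks of side $2^a$, the cost is, up to polynomial factors,
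$$2^{a'+a''-2a}\cdot2^{\theta a}\le 2^{2m+(\theta-2)m}=2^{\theta m}.$$

The naive product has $\theta=3$. Entries above $w(E)$ may be replaced by $\infty$. Products with entries in $\{0,\dots,B,\infty\}$ take time $\mathrm{poly}(B)N^{\omega+\varepsilon}$ [13], which gives the bound for small weights. ■

## III. The Ratio of the Level-by-Level Algorithm

We return to arbitrary base graphs. Let $\mathrm{OPT}_i$ be the least weight of an edge set containing a $t$-arm for every $t$ of level $i$.

In TERMINAL BACKUP one seeks a lightest edge set connecting each terminal to some other terminal. This takes polynomial time [3]. To compute $\mathrm{OPT}_i$, delete $E_0$ and the terminals of level greater than $i$. Attach a new terminal to each terminal of level less than $i$ by an edge of weight zero, and solve TERMINAL BACKUP.

The union of these $m$ solutions is feasible. Algorithm CAA-v3 [1, Section III-B] solves the same subproblems in increasing order of level, after merging the lower terminals and the Steiner nodes already used into the root. Merging cannot increase the cost of a step. Both methods therefore pay at most $\sum_i\mathrm{OPT}_i$.

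**Theorem III.1.** *We have $\sum_{i=1}^m\mathrm{OPT}_i\le\frac{m+1}{2}\,\mathrm{OPT}$. Hence CAA-v3 has approximation ratio $(m+1)/2$.*

*Proof:* By [1, Lemma III.1], some optimal solution splits into edge-disjoint trees, whose leaves are terminals and whose internal nodes are Steiner nodes, so that each $t\ne r$ has a $t$-arm within one tree.

Fix such a tree $K$. Let $K_i$ be the minimal subtree spanning its leaves of level at most $i$, and let $w_i=w(K_i)$. Note that $w_0=0$.

**Claim:** Some edge set of weight at most $w_i-w_{i-1}/2$ contains a $t$-arm for each level-$i$ terminal $t$ that has one in $K$.

If $K$ has no leaf of level less than $i$, then $w_{i-1}=0$ and we take $K_i$. Otherwise let $R$ be the set of leaves of level $i$. Choose a set $Z$ of leaves of level less than $i$ uniformly at random, subject to $|R\cup Z|$ being even. Let $F$ consist of the edges of $K$ with an odd number of members of $R\cup Z$ on each side.

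The vertices of odd degree in $F$ are exactly those of $R\cup Z$. So $F$ connects each $t\in R$ to another member of $R\cup Z$, and the connecting path is a $t$-arm. Clearly $F\subseteq K_i$. An edge of $K_{i-1}$ has leaves of level less than $i$ on both sides, so it belongs to $F$ with probability $1/2$. The expected weight of $F$ is thus at most $w_i-w_{i-1}/2$, which proves the claim.

Summing over the levels gives
$$\sum_{i=1}^m\Big(w_i-\frac{w_{i-1}}2\Big)=w_m+\frac12\sum_{i=1}^{m-1}w_i\le\frac{m+1}2\,w(K).$$
Summing over the trees proves the theorem. ■

## IV. Hardness of Approximating SMFT with $m$ Levels

Both of our reductions are first described with integer weights. The next observation removes them.

**Proposition IV.1.** *Let $M\geq1$ be an integer. Replace each $e\in E-E_0$ by a path of $Mw(e)+1$ edges through new Steiner nodes, and give all edges weight one. Levels and planarity are preserved, and the new optimum lies between $M\cdot\mathrm{OPT}$ and $M\cdot\mathrm{OPT}+|E|$.*

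*Proof:* An arm uses all or none of the edges of each new path. ■

### A. Paths That See Few Colors

An instance of LABEL COVER consists of a bipartite graph with edge set $\mathcal E$ and no isolated vertex, an alphabet $\Sigma$, and a map $\pi_{e,v}:\Sigma\to\Sigma$ for each edge $e$ and each end $v$ of $e$. A labeling $\lambda$ of the vertices *satisfies* $e=vv'$ if $\pi_{e,v}(\lambda(v))=\pi_{e,v'}(\lambda(v'))$.

For every $\sigma>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish the following cases [14], [15]. In a *yes-instance*, some labeling satisfies all edges. In a *no-instance*, every labeling satisfies at most a $\sigma$ fraction of them.

In a graph with two distinguished *poles*, a *route* is a simple path between the poles.

**Lemma IV.2.** *For each $\eta>0$ there are $\sigma>0$ and a polynomial-time algorithm with the following behavior. From a LABEL COVER instance, it builds a two-pole graph $\Gamma$ with edges colored by a set $Q$, such that:*

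(i) *every route has exactly $|Q|$ edges;*

(ii) *for a yes-instance, some route contains every color;*

(iii) *for a no-instance, every route contains at most $\eta|Q|$ colors.*

*Proof:* Put $h=\lceil5/\eta\rceil$ and $\sigma=h^{-4}$. Call the two sides of the bipartite graph $0$ and $1$. Let $U=\mathcal E\times\{0,1\}^\Sigma$. For a vertex $v$ and a label $a$, define
$$U_{v,a}=\{(e,x)\in U:\ v\in e,\ x(\pi_{e,v}(a))=\mathrm{side}(v)\}.$$
This set has $\deg(v)2^{|\Sigma|-1}$ elements, whatever $a$ is.

For each $v$, join $|\Sigma|$ paths in parallel, where the path for $a$ has one edge of each color in $U_{v,a}$. Join the resulting graphs in series to obtain $\Gamma_1$. Its routes correspond to labelings, and each has $|U|$ edges. If a labeling satisfies $e$, its route contains every color $(e,x)$ exactly once.

To obtain $\Gamma_{j+1}$, replace each edge of $\Gamma_j$ by a copy of $\Gamma_1$. If the edge had color $c$, rename each color $u$ of its copy as $(c,u)$. Let $\Gamma=\Gamma_h$ and $Q=U^h$. Properties (i) and (ii) follow by induction.

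For (iii), fix a route of $\Gamma_h$. It arises from a route $P_j$ of $\Gamma_j$ for each $j\le h$. Choose $u_1,\dots,u_h\in U$ independently and uniformly. Let $Z_j$ count the edges of $P_j$ with color $(u_1,\dots,u_j)$, and let $Z_0=1$. Since $P_j$ has $|U|^j$ edges, $\mathbb E Z_j=1$. We must show that $\Pr[Z_h>0]\le\eta$.

Condition on $u_1,\dots,u_j$, and suppose $Z_j=k$. The route passes through the $k$ corresponding copies of $\Gamma_1$ according to labelings $\lambda_1,\dots,\lambda_k$. Call an edge $e=vv'$, with $v$ on side $0$, *bad* if
$$\pi_{e,v}(\lambda_i(v))=\pi_{e,v'}(\lambda_{i'}(v'))\quad\text{for some }i,i'.$$
Using $\lambda_i$ on side $0$ and $\lambda_{i'}$ on side $1$ gives a single labeling. Thus the fraction of bad edges is at most $\min\{1,k^2\sigma\}\le k\sqrt\sigma$.

Write $u_{j+1}=(e,x)$, and condition on an edge $e$ that is not bad. Then $Z_{j+1}$ is a sum of $2k$ indicators. Half of them test whether a coordinate of $x$ is $0$, and half test whether a coordinate is $1$. No coordinate is tested in both ways. Hence $Z_{j+1}=\sum_{\beta\in\Sigma}\alpha_\beta\xi_\beta$, where the $\xi_\beta$ are independent fair bits and the $\alpha_\beta$ are non-negative integers with sum $2k$.

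For $z\in[0,1]$, with the convention $0^0=1$, convexity gives
$$\mathbb E_x\, z^{Z_{j+1}}=\prod_\beta\frac{1+z^{\alpha_\beta}}2\ge\psi(z)^k,\qquad\text{where }\psi(z)=\Big(\frac{1+z}2\Big)^2.$$
Bad edges reduce this bound by at most $k\sqrt\sigma$. Removing the conditioning and using $\mathbb EZ_j=1$, we obtain
$$\mathbb E\,z^{Z_{j+1}}\ge\mathbb E\,\psi(z)^{Z_j}-\sqrt\sigma. \tag{1}$$

Let $z_0=0$ and $z_{i+1}=\psi(z_i)$. Applying (1) $h$ times yields $\Pr[Z_h=0]\ge z_h-h\sqrt\sigma$. The numbers $p_i=1-z_i$ satisfy $p_{i+1}=p_i-p_i^2/4$, so $1/p_{i+1}\ge1/p_i+1/4$. Thus $p_h\le4/h$, and $\Pr[Z_h>0]\le4/h+1/h\le\eta$. ■

### B. The Reduction

Colors will become terminals. For a yes-instance, one route protects every level at once. For a no-instance, the paths needed by the lower levels miss almost all terminals of the next level, and protecting those terminals costs almost half a route.

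**Theorem IV.3.** *For every fixed $m\ge2$ and $\varepsilon>0$, it is NP-hard to approximate SMFT with $m$ levels within $(m+1)/2-\varepsilon$, even when all edge weights are one.*

*Proof:* Assume $\varepsilon<1$. Apply Lemma IV.2 with $\eta=\varepsilon/m^2$, and put $N=|Q|$.

We construct two-pole graphs $\Lambda_1,\dots,\Lambda_m$. Each edge of $\Lambda_i$ has a *name* in $(Q\times\{0,1\})^{i-1}$, and many edges may share a name. The graph $\Lambda_1$ is a single edge with the empty name. For $i\ge2$, obtain $\Lambda_i$ from $\Lambda_{i-1}$ in two steps.

- Replace each edge, say with name $b$, by a copy of $\Gamma$.
- Subdivide each edge of this copy, say with color $c$, by a *midpoint of type $(b,c)$*. Name the two halves $(b,c,0)$ and $(b,c,1)$.

The vertices of $\Lambda_m$ are the Steiner nodes, and its edges have weight one. Join the root to one pole, and join a single level-$1$ terminal to the other pole. For $2\le i\le m$, create one level-$i$ terminal for each type of midpoint introduced in $\Lambda_i$, and join it to all midpoints of that type. All these joining edges have weight zero.

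There are $(2N)^{i-1}/2$ terminals of level $i\ge2$. To form $G_0$, make each terminal of level $i\ge1$ a child of any terminal of level $i-1$. For fixed $m$ and $\varepsilon$, the construction takes polynomial time.

*Yes-instances.* Use the route of Lemma IV.2(ii) in every copy of $\Gamma$. By induction, this gives a route of $\Lambda_i$ that contains each name exactly once. The route of $\Lambda_m$ therefore visits a midpoint of every type. Together with the joining edges, it gives each terminal an arm to the root. Hence $\mathrm{OPT}\le(2N)^{m-1}$.

*No-instances.* Let $A$ be feasible. An *$i$-block* is the subgraph of $\Lambda_m$ that arises from one edge of $\Lambda_i$. It inherits the name and the two ends of that edge. It is *crossed* if $A$ contains a path inside it between its ends. Let $k_i$ be the number of crossed $i$-blocks. The $m$-blocks are single edges, so $w(A)=k_m$.

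Let $t$ be the level-$i$ terminal of type $(b,c)$. A $t$-arm first goes to a midpoint of that type. This midpoint has no other terminal neighbor, so the arm enters one of the two $i$-blocks that meet there. The inner vertices of an $i$-block are adjacent only to vertices of that block and to terminals of level greater than $i$. The arm must therefore reach the other end of the block. Thus some $i$-block named $(b,c,0)$ or $(b,c,1)$ is crossed. The same argument for the level-$1$ terminal gives $k_1=1$.

Now fix a crossing path in each crossed $(i-1)$-block. Each path follows a route in that block's copy of $\Gamma$. It crosses $2N$ of the $i$-blocks, and by Lemma IV.2(iii) their names involve at most $\eta N$ types. Every type missed by all these paths requires a further crossed $i$-block of its own. Consequently,
$$k_i\ge2Nk_{i-1}+\tfrac12(2N)^{i-1}-\eta Nk_{i-1}.$$
With $\mu_i=k_i/(2N)^{i-1}$, this reads $\mu_i\ge(1-\eta/2)\mu_{i-1}+1/2$. Since $\mu_1=1$,
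$$\frac{w(A)}{(2N)^{m-1}}=\mu_m\ge\Big(1-\frac\eta2\Big)^{m-1}\frac{m+1}2\ge\frac{m+1}2-\frac\varepsilon4.$$

Finally, apply Proposition IV.1 with $M=\lceil4m|E|/\varepsilon\rceil$. After division by $M$, the bound for yes-instances grows by a factor of at most $1+\varepsilon/(4m)$. The gap remains greater than $(m+1)/2-\varepsilon$. ■

## V. Hardness of Solving Planar Instances

The costly step in Theorem II.3 combines three sets of about $m$ binary choices, where any two of the sets interact. We now show that planar instances can express arbitrary interactions of this kind.

A *three-group formula* $\Phi$ has three disjoint groups of $q$ Boolean variables, and a list of clauses with non-negative integer *penalties*. Each clause is a nonempty disjunction of literals on distinct variables, drawn from at most two groups. Let $\mathrm{val}(\Phi)$ be the minimum, over all assignments, of the total penalty of the falsified clauses.

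### A. From Formulas to Vertex Cover

Write $\tau(H)$ for the least weight of a vertex cover of a vertex-weighted graph $H$.

We use the crossover gadget of Garey, Johnson and Stockmeyer [16, Theorem 2.7] (see also [12, Section 3]). It is a fixed plane graph with vertices $u,v,u',v'$ in this order on its outer face. Let $ab,cd$ be vertex-disjoint edges of any unweighted graph. Replacing them by the gadget and the edges $au,u'b,cv,v'd$ increases the vertex cover number by exactly $13$.

**Lemma V.1.** *Let $W$ be at least every vertex weight of $H$, and give all new vertices weight $W$. Inserting the gadget increases $\tau$ by $13W$. Subdividing an edge by two vertices increases $\tau$ by $W$.*

*Proof:* Suppose that, among $a,b,c,d$, exactly the vertices of $Z$ are chosen, leaving $j$ of the edges $ab,cd$ uncovered. We claim that the least number of gadget vertices needed to cover the new edges is $13+j$.

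To see this, apply the unweighted statement to the graph made of $ab$, $cd$ and one new leaf at each vertex of $Z$. Its cover number is $|Z|+j$. After the replacement, the vertices of $\{a,b,c,d\}-Z$ are also leaves. Some minimum cover then avoids all these leaves and contains $Z$. The claim follows.

Each uncovered edge thus costs an extra $W$, whereas covering it by an endpoint costs at most $W$. This proves the first statement. The second follows in the same way: a subdivided edge needs one new vertex if an original end is chosen, and two otherwise. ■

A *strip drawing of width $\rho$* is a crossing-free polygonal drawing with three properties.

- All vertices lie inside a horizontal strip. Edges may leave and re-enter the strip only by crossing its top line.
- Every vertical line meets the drawing in at most $\rho$ points of the strip.
- The *events* have distinct horizontal coordinates. These are the vertices, the bends in the strip, and the crossings with the top line.

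**Lemma V.2.** *From $\Phi$ one can construct in polynomial time a vertex-weighted graph $H$, a strip drawing of $H$ of width $q+O(1)$, and an integer $\tau_0$ with $\tau(H)=\tau_0+\mathrm{val}(\Phi)$. The graph has bounded degree and no isolated vertex. Its weights are at most $2B$, where $B$ is one plus the sum of the penalties.*

*Proof:* We first ignore planarity. A variable $x$ with $p\ge1$ occurrences gets a *track*. This is a path of $2p$ vertices labeled $x,\bar x,x,\bar x,\dots$, with one consecutive pair for each occurrence. The weight of a track vertex is $B$ times its degree within the track.

A clause with $k$ literals gets an edge $b_1c_1$, triangles $a_jb_jc_j$ for $2\le j\le k$, and edges $b_ja_{j+1}$ for $j<k$. These vertices have weight $B$. Join $c_j$ to the vertex labeled by the $j$th literal in the pair for that occurrence. Join $b_k$ to a *penalty vertex* whose weight is the penalty of the clause.

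Every cover pays at least $B$ per track edge, $2B$ per triangle, and $B$ per edge $b_1c_1$. Let $\tau_1$ be the sum of these amounts. Call a cover *tight* if it pays exactly $\tau_1$ outside the penalty vertices. Any other cover pays at least $\tau_1+B$.

A tight cover takes exactly one end of every track edge. On each track it therefore takes precisely the vertices of one literal, which we declare true. If a clause is falsified, all its $c_j$ are in the cover. Then $b_1$ is out, $a_2$ is in, $b_2$ is out, and so on. The penalty vertex is forced into the cover.

Conversely, every assignment extends to a tight cover that pays only for its falsified clauses. In a falsified clause, omit all the $b_j$. In a clause whose $j$th literal is true, omit $c_j$, the $b_i$ with $i<j$, the $a_i$ with $i>j$, and the penalty vertex. The optimum is thus $\tau_1+\mathrm{val}(\Phi)$.

We now draw the graph, using the strip $0\le y\le q+1$. Give the three groups disjoint horizontal ranges, from left to right. Reserve the line $y=j$, within a group's range, for the track of its $j$th variable.

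Give each clause a type $12$, $23$ or $13$, naming two groups that contain all its variables. Reserve a *probe* for the clause. This curve rises along a slanted segment through all $q$ lines of the first group, travels above the strip, and descends along a slanted segment through all $q$ lines of the second group.

Let the slanted segments have disjoint horizontal projections. From left to right, order them by type as
$$13,\ 12\quad\big|\quad12,\ 23\quad\big|\quad23,\ 13,$$
where the bars separate the groups. Within each type, use opposite orders of the clauses at the two ends. The portions above the strip can then be drawn without crossings.

Around each crossing of a probe with a reserved line, take a small disc. Since the probes are slanted, the discs can be given disjoint horizontal projections. Number the literals of each clause in the order in which its probe meets their lines. In the disc of the $j$th literal, place $a_j$ (if present) and $b_j$ along the probe, above the line. Place $c_j$ and the pair of track vertices in the same disc, on one side of the probe. Place the penalty vertex on the probe just after $b_k$. Draw the track edges along their lines and the edges $b_ja_{j+1}$ along their probes.

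The only crossings are at disc centers, between track edges and probe edges. Replace each by a crossover gadget inside its disc, using Lemma V.1 with $W=2B$. This adds a known amount to $\tau$.

Each disc now holds a drawing of bounded size, which we may perturb so that events have distinct horizontal coordinates. Within the strip, a vertical line meets at most $q$ reserved lines, one slanted segment and one disc. The width is therefore $q+O(1)$. ■

### B. From Vertex Cover to SMFT

**Lemma V.3.** *Let $H$ have no isolated vertex, degrees at most $d$ (where $d\ge2$), and weights at most $W$. Given a strip drawing of $H$ of width $\rho$, one can construct in polynomial time a planar SMFT instance and an integer $C$ with $\mathrm{OPT}=C+\tau(H)$. The instance has $m\le\rho+2d+5$, $L=2$, and weights at most $W$.*

*Proof:* A *gap* is the part of the strip between two horizontally consecutive events. At most $\rho$ segments of the drawing run across a gap. Give them *ranks* $1,2,\dots$ from the bottom, and ignore gaps with no segment.

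*The fat tree.* Place $r$ below the strip. For each gap $\gamma$, draw a left and a right *leg*. Each leg starts at $r$, enters the gap from below, and rises vertically to the top segment of the gap. Legs meet only at $r$. Put a terminal wherever a leg meets a segment.

Below the strip, put $o_\gamma$ *filler* terminals on the left leg and $o_\gamma+2$ on the right leg. The offset $o_\gamma$ will be chosen shortly. The segment of rank $j$ now carries terminals of levels $o_\gamma+j$ and $o_\gamma+j+2$.

For each edge of $H$, select one of its passages across a gap. Put a third terminal between the two already there. Make it a child of the left one, with the tree edge drawn just above the segment. Its level is $o_\gamma+j+1$.

*The Steiner nodes.* Each edge of $H$ now carries an odd number of terminals. Insert a vertex of weight $W$ between every two consecutive terminals on an edge, and call the subdivided graph $H'$. Each edge of $H$ receives an even number of vertices, so $\tau(H')-\tau(H)$ is known by Lemma V.1.

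Every edge $e$ of $H'$ carries exactly one terminal $t_e$. The vertices of $H'$ become Steiner nodes, and the two halves of each $e$ become edges of $G$ of weight $W$.

*The offsets.* We choose $o_\gamma\in\{0,\dots,2d+3\}$, from left to right, so that the terminals around each vertex of $H'$ have distinct levels. Two terminals on the same leg, or on the same segment of a gap, already have distinct levels. There are two other ways for terminals to share a Steiner neighbor.

Case 1: They lie on the right leg of one gap and the left leg of the next. Only one event separates these gaps, and at most $d$ segments end at it. The two ranks therefore differ by at most $d$. All such pairs together exclude at most $2d+1$ values of the later offset.

Case 2: They are joined by a portion of an edge that passes above the strip. Both lie on top segments, so we may assume their gaps differ. A top segment has two ends, so each gap takes part in at most two such pairs. They exclude at most two more values.

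One of the $2d+4$ values always remains. The resulting levels are at most $\rho+2d+5$.

*Anchors.* For each vertex $v$ of $H'$, let $t$ be its lowest terminal neighbor. Add an *anchor* edge from $v$ to the parent of $t$, with weight $w(v)$, the weight of $v$ in $H'$. This parent is lower than all other neighbors of $v$.

The anchors preserve planarity. Before they are added, the parent edge of each $t_e$ is next to both halves of $e$ in the cyclic order around $t_e$. So the anchor of $v$ can be drawn inside a face, alongside the path from $v$ through $t$ to its parent. It cuts off a corner at $t$, formed by a half-edge and the parent edge of $t$. Two such corners never share a side of an edge, so the anchors can be drawn without crossings.

Finally, join each filler to its parent by a path of two zero-weight edges through a new Steiner node, drawn beside the tree edge. Every arm of $G$ now has two edges. It remains to show that
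$$\mathrm{OPT}=W|E(H')|+\tau(H'). \tag{2}$$

Given a vertex cover of $H'$, buy its anchors, one half-edge from each $t_e$ to the cover, and the paths of the fillers. This set is feasible, which proves "$\le$".

Conversely, let $A$ be feasible, and fix a $t_e$-arm in $A$ for each $e$. This arm cannot start with an anchor, because it would then end at a terminal of greater level. It therefore passes through an endpoint of $e$, and we assign $t_e$ to that endpoint. The vertices that receive a terminal form a cover of $H'$.

Let $v$ be such a vertex. The set $A$ contains an edge of weight $W$ from $v$ to each assigned terminal. The neighbors of $v$ have distinct levels, so the arm of the lowest assigned terminal ends at a terminal not assigned to $v$. This requires one more edge at $v$, of weight at least $w(v)$. Summing over $v$ proves "$\ge$" in (2). ■

### C. The Lower Bound

The *$k$-Clique hypothesis* (see [10]) asserts that there are no $\delta>0$ and $k\ge3$ for which $k$-cliques in $N$-vertex graphs can be detected in time $O(N^{(\omega-\delta)k/3})$.

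**Theorem V.4.** *Suppose that planar unit-weight instances of SMFT can be solved in time $O^*(2^{\theta m})$, where $\theta>0$. Then the following hold.*

(i) *There is a constant $c$ such that, for every fixed $k$, $k$-cliques can be detected in time $O(N^{\theta k/3+c})$. Hence $\theta\ge\omega$ under the $k$-Clique hypothesis.*

(ii) *CNF-SAT on $\nu$ variables can be solved in time $O^*(2^{\theta\nu/2})$. Hence $\theta\ge2$ under the Strong Exponential Time Hypothesis.*

*If the algorithm instead handles planar instances with arbitrary weights and $L=2$, then a minimum-weight $k$-clique can be found in time $O(N^{\theta k/3+c})$ times a polynomial in the bit length of the edge weights.*

*Proof:* Lemmas V.2 and V.3 reduce the computation of $\mathrm{val}(\Phi)$ to a planar instance of polynomial size with $m\le q+O(1)$ and $L=2$. If all penalties are one, the weights are polynomially bounded. Proposition IV.1 with $M=|E|+1$ then gives a unit-weight instance from which OPT can be read off. In either setting, $\mathrm{val}(\Phi)$ is computed in time $2^{\theta q}$ times a fixed polynomial in the size of $\Phi$.

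For (i), first let $k$ be divisible by three. Add isolated vertices so that $N=2^b$. Use $k$ *slots* of $b$ variables, each slot spelling the name of a vertex. Put $k/3$ slots in each group, so that $2^q=N^{k/3}$.

For each pair of slots and each ordered pair $(u,v)$ of equal or nonadjacent vertices, add the clause that is false exactly when the two slots spell $u$ and $v$. Give it penalty one. Each clause involves at most two groups, and there are $O(k^2N^2)$ clauses. The value is zero exactly when there is a $k$-clique. The running time is $O(N^{\theta k/3+c})$ with $c$ independent of $k$.

For other $k$, try all choices of one or two clique vertices, which adds at most two to $c$. If $\theta<\omega$, a large enough $k$ contradicts the $k$-Clique hypothesis.

For minimum-weight cliques, shift the edge weights to be non-negative. Give the clauses above a penalty exceeding the total edge weight. Add the corresponding clauses for adjacent pairs $(u,v)$, with the weight of $uv$ as penalty. If a $k$-clique exists, the value is the least weight of one. When $k$ is not divisible by three, allow up to $\lceil k/3\rceil$ slots per group, which only changes $c$. A lightest clique is recovered by fixing the variables one at a time with heavily penalized unit clauses.

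For (ii), divide the variables evenly between the first two groups, leave the third group unused, and give every clause penalty one. Then $q=\lceil\nu/2\rceil$, and the formula is satisfiable exactly when the value is zero. ■

The reduction in (ii) also shows that planar SMFT is NP-hard when $m$ is unrestricted.
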